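# Optimal model averaging by cross-validation with a general loss function below the root-$n$ barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model averaging by cross-validation (MACV) with a general loss is known to be asymptotically optimal when the smallest limiting risk dominates both $n^{1/2}$ and $n/a_n$, where $a_n$ is the convergence rate of the candidates. We lower this requirement for fixed covariates and for losses that are Lipschitz after centering, smooth in mean, and have quadratically growing risk. For a fixed number $S$ of regular fixed-dimensional candidates and dependent data obeying variance and conditional smoothness bounds, it suffices that the limiting risk diverge. For arbitrary $S$ and data that split into $\kappa$ groups of independent subjects, we prove an oracle inequality that needs no pseudo-true values. Apart from explicit costs of holding data out, its remainder is governed by $\kappa S+(\kappa S\mathcal I_n)^{1/2}$, where $\mathcal I_n$ measures the sensitivity of the candidates to resampling. This threshold cannot be lowered for MACV over the class considered. For bounded predictions we give a version that is logarithmic in $S$. An application to smooth estimating equations of growing dimension gives optimality of the expected loss whether or not some candidates are correctly specified.

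## 1 Introduction

The standard justification of a model averaging method is asymptotic optimality: the estimated weights predict as well as the best infeasible weights (Hansen, 2007; Hansen and Racine, 2012; Lu and Su, 2015). For least squares this is known under weak conditions. Zhang (2021) and Peng (2025) showed that Mallows averaging of $S$ models is optimal once the oracle risk, summed over the $n$ observations, dominates $S^2$.

Much more has been required for general losses. Yu, Zhang and Liang (2025), henceforth YZL, developed MACV for Lipschitz losses and dependent data. Let $\xi_n$ be the smallest risk among averages of the pseudo-true predictions. Their optimality theorem assumes
$$\max(n^{1/2},\,n/a_n)=o(\xi_n),\tag{1}$$
and their extension to divergent $S$ pays further powers of $S$. Gu, Liu and Zhang (2025) treated asymmetric losses, and Wan, Fang and Jiang (2025) allowed exponentially many models. Both studies use independent data and require $\xi_n/n$ to dominate the estimation error of the candidates. Yu, Li and Zhang (2026) gave nonasymptotic bounds for a penalized criterion with Lasso candidates, again working from quasi-true values.

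For candidates with at most $\bar q$ parameters, (1) asks that $\xi_n$ dominate $(n\bar q)^{1/2}$, whereas their total variance is only of order $\bar q$. Thus (1) excludes correct models, and also models whose squared bias and variance are comparable. Three difficulties arise in going further.

(a) *When variance matters, the candidates cannot be replaced by pseudo-true values.*

(b) *The held-out predictions share almost all their data, and stability bounds for one learner do not control a whole simplex of weights.*

(c) *The loss may have a kink, and a held-out response may be correlated with the data used to predict it.*

We address these difficulties for fixed covariates and the losses described in Assumption 1.

(i) *For fixed $S$, under variance and conditional smoothness bounds, we reduce optimality to the size of $S$ explicit statistics. For regular parametric candidates the threshold falls from $(n\bar q)^{1/2}$ to $\bar q$.*

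(ii) *For any $S$, and data that split into $\kappa$ groups of independent subjects, we prove an oracle inequality governed by $\kappa S+(\kappa S\mathcal I_n)^{1/2}$ and the costs of holding data out. For smooth estimating equations with fixed $S$, bounded dependence neighborhoods that are held out, and $\bar q\le n^{2/3}$, the threshold becomes $\bar q^{1/2}$. It is now imposed on the oracle risk rather than on $\xi_n$.*

(iii) *We show that both terms of $\kappa S+(\kappa S\mathcal I_n)^{1/2}$ are needed in the worst case, and that the term $n/a_n$ in (1) is attained by maximally sensitive learners.*

Several tools are borrowed. Averaging a stable learner over blocks of data comes from Feldman and Vondrák (2019) and Bousquet, Klochkov and Zhivotovskiy (2020). Second-moment bounds for the cross-validation error of one learner appear in Bayle et al. (2020) and Lei (2025). We also use offset processes (Liang, Rakhlin and Sridharan, 2015), splitting into independent groups (Janson, 2004), barycentric spanners (Awerbuch and Kleinberg, 2008), and parity learners as counterexamples (Kearns and Ron, 1999).

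Section 2 gives the setup. Sections 3 and 4 treat fixed and divergent $S$. Section 5 applies the theory to estimating equations, and Section 6 concludes. All proofs are in the Appendix.

## 2 Model averaging based on CV with a general loss

Subject $i$ has response $Y_i\in\mathbb R^{n_i}$ and target $f_{0,i}$. The $n_i$ are bounded and the covariates are nonrandom. Model $s$ yields a full-data prediction $\hat f_{s,i}$ and a held-out prediction $\hat f^{[-i]}_{s,i}$. All predictions are square integrable and lie in a closed convex set $\mathcal F_i$ containing $f_{0,i}$.

Let $\mathcal W$ be the unit simplex in $\mathbb R^S$. For any array $g_{s,i}$, write $g_i(w)=\sum_sw_sg_{s,i}$. Dropping the index $i$ means stacking over subjects. Given a divergence $-2Q$, put
$$\ell_i(f)=-2\{Q(Y_i,f)-Q(Y_i,f_{0,i})\},\qquad r_i(f)=\mathbb E\,\ell_i(f),\qquad z_i=\ell_i-r_i .$$
The MACV weight $\hat w$ is a measurable minimizer over $\mathcal W$ of
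$$\mathcal C_n(w)=\sum_i\ell_i\{\hat f^{[-i]}_i(w)\}.$$

As in YZL, the loss in predicting new responses $Y_i^0$ is
$$L_n(w)=-2\sum_i\big[\mathbb E_{Y_i^0}Q\{Y_i^0,\hat f_i(w)\}-\mathbb E\,Q(Y_i,f_{0,i})\big].$$
The risk is $R_n(w)=\mathbb EL_n(w)$ and the oracle risk is $\rho_n=\inf_wR_n(w)$. Optimality in the sense of YZL means
$$R_n(\hat w)/\rho_n\to1\quad\text{in probability}.\tag{2}$$
Let $\bar L_n(w)=\sum_ir_i\{\hat f_i(w)\}$ and $\bar\nu_n=\mathbb E\sup_w|L_n(w)-\bar L_n(w)|$. Then $\bar\nu_n=0$ whenever each $Y_i^0$ has the law of $Y_i$.

**Assumption 1.** There are positive constants $K,H,\lambda$ such that the following hold for all $i$ and $f,g\in\mathcal F_i$.

(i) $|z_i(f)-z_i(g)|\le K_i\|f-g\|$, where $K_i$ is a function of $Y_i$ and $\mathbb EK_i^2\le K^2$.

(ii) There are a vector $\psi_i$ and a nonnegative nondecreasing function $\omega_i$, both determined by $Y_i$, such that $\mathbb E\psi_i=0$, $\|\psi_i\|\le K_i$, $\mathbb E\omega_i(t)\le Ht$ for $t\ge0$, and
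$$|\ell_i(f)-\ell_i(g)-\psi_i^\top(f-g)|\le\|f-g\|\,\omega_i\big(\|f-f_{0,i}\|\vee\|g-f_{0,i}\|\big).$$

(iii) $r_i(f)\ge\lambda\|f-f_{0,i}\|^2$.

Part (i) follows from the Lipschitz condition of YZL, and a summed form of (iii) is their Assumption 5(i). Part (ii) asks for smoothness only on average. Neither convexity nor differentiability is assumed.

**Example 1** (Quasi-likelihood). Let $f_{0,i}=\mathbb EY_i$, let $\epsilon_i=Y_i-f_{0,i}$ have bounded second moments, and take
$$Q(Y_i,f)=\sum_j\int_{Y_{ij}}^{f_j}\frac{Y_{ij}-t}{v(t)}\,dt .$$
Suppose $v$ is Lipschitz and bounded away from $0$ and $\infty$ on the range of the predictions. Then Assumption 1 holds with $K_i=C\|\epsilon_i\|$, $\psi_{ij}=-2\epsilon_{ij}/v(f_{0,ij})$ and $\omega_i(t)=C(1+\|\epsilon_i\|)t$. Squared loss is the case $v=1$, where we may take $\omega_i(t)=2t$.

**Example 2** (Check loss). Let $f_{0,i}$ be the $\alpha$-quantile of $Y_i$, so that $\ell_i(f)=\int_{f_{0,i}}^f\{1(Y_i\le t)-\alpha\}\,dt$. Suppose that, uniformly in $i$, $\mathcal F_i$ is bounded and the density of $Y_i$ is bounded above, and bounded below near $f_{0,i}$. Then Assumption 1 holds with $K_i=1$, $\psi_i=1(Y_i\le f_{0,i})-\alpha$ and $\omega_i(t)=1(|Y_i-f_{0,i}|\le t)$.

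**Remark 1.** Lipschitz continuity alone cannot remove $n^{1/2}$ from (1). Take independent $Y_i\sim N(-n^{-1/2},1)$, the loss $\ell_i(f)=-Y_if$ on $[0,1]$, and the constant candidates $1/2$ and $1$. Then $\xi_n=n^{1/2}/2$. MACV doubles this risk whenever $\sum_iY_i>0$, which has a fixed positive probability.

## 3 Asymptotic properties for fixed $S$

Let $f^*_{s,i}\in\mathcal F_i$ be nonrandom pseudo-true predictions. Put $R_n^*(w)=\sum_ir_i\{f_i^*(w)\}$ and $\xi_n=\inf_wR_n^*(w)$.

**Assumption 2.**

(i) $\mathbb E\|\hat f_{s,i}-f^*_{s,i}\|^2+\mathbb E\|\hat f^{[-i]}_{s,i}-f^*_{s,i}\|^2\le c_1/a_n^2$.

(ii) $\mathbb E\{\omega_i(t)\mid\hat f^{[-i]}_{1,i},\dots,\hat f^{[-i]}_{S,i}\}\le Ht$ for all $t\ge0$.

(iii) For some $u_n>0$ and all $w$, $\operatorname{var}[\sum_i\ell_i\{f_i^*(w)\}]\le u_nR_n^*(w)$.

Part (i) is the rate condition of YZL. Part (ii) is automatic for squared loss, and for independent subjects with exact leave-out fits. For such fits it also holds for the check loss when $Y_i$ has a bounded density given the other responses. Part (iii) involves only variances, and no mixing is needed. Define
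$$T_s=\sum_i\psi_i^\top(\hat f^{[-i]}_{s,i}-f^*_{s,i}).$$

**Theorem 1 (Asymptotic optimality for fixed $S$).** *Let $S$ be fixed, let Assumptions 1 and 2 hold, and suppose $u_n+n/a_n^2+\bar\nu_n=o(\xi_n)$. Then, uniformly in $w\in\mathcal W$,*
$$\mathcal C_n(w)=R_n(w)\{1+o_p(1)\}+\sum_sw_sT_s .$$
*If also $\max_s|T_s|=o_p(\xi_n)$, then (2) holds.*

The proof is in Section A.1. To compare with YZL, suppose that their Assumptions 1, 2 and 4 hold, with the covariance bound uniform in $w$. Then $u_n=O(n/\xi_n)$, $T_s=O_p(n/a_n)$ and $\bar\nu_n=o(\xi_n)$, so all our rate conditions are met. For losses satisfying Assumptions 1 and 2(ii), Theorem 1 therefore contains their Theorem 2 and dispenses with their equicontinuity assumption. The next result shows the size of the gain.

**Corollary 1.** *Let $S$ be fixed, and let Assumptions 1 and 2(i)–(ii) hold with $a_n^2=n/\bar q$. Suppose that, for all square integrable $g_i$,*
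$$\operatorname{var}\Big\{\sum_ig_i(Y_i)\Big\}\le c_1\sum_i\operatorname{var}g_i(Y_i).\tag{3}$$
*Suppose also that $\hat f^{[-i]}_{s,i}=f^*_{s,i}+\dot f_{s,i}\hat\delta_s+e_{s,i}$, where $\dot f_{s,i}$ is a nonrandom matrix with at most $\bar q$ columns, $\sum_i\mathbb E\|\dot f_{s,i}\hat\delta_s\|^2\le c_1\bar q$ and $\mathbb E\|e_{s,i}\|^2\le c_1\bar q^2/n^2$. Then (2) holds whenever $\bar q+\bar\nu_n=o(\xi_n)$.*

The assumed expansion is the usual one for smooth estimating equations. Condition (3) holds, for instance, when each $Y_i$ is a function of the $i$th coordinate of a Gaussian vector whose correlation matrix has bounded spectral norm. For fixed $\bar q$ and $\bar\nu_n=0$, we need only $\xi_n\to\infty$, where (1) needs $\xi_n/n^{1/2}\to\infty$.

## 4 Asymptotic properties with divergent $S$

### 4.1 An oracle inequality without pseudo-true values

We now compare each prediction with a *random* reference that does not depend on the response being predicted.

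**Assumption 3.** The subjects are partitioned into $\kappa$ groups. For each group $J$ there are independent random elements $\zeta_0$ and $\zeta_j$, $j\in J$, with the following property. For $i\in J$, $Y_i$ is a function of $\zeta_i$, and the reference predictions $\check f_{s,i}\in\mathcal F_i$ are functions of $\zeta_0$ and $(\zeta_j)_{j\in J\setminus\{i\}}$.

The elements $\zeta$ may change with $J$, and the dependence between groups is unrestricted. For independent subjects, take $\kappa=1$, $\zeta_i=Y_i$ and the exact leave-out fits as references. Under local dependence, a natural reference omits the neighbors of $i$, as in Burman, Chow and Nolan (1994).

Let $\zeta^p$ arise from $\zeta$ by replacing each $\zeta_j$, $j\in J$, by an independent copy, independently with probability $p$. Define
$$\mathcal I_J=\sup_{0<p\le1}\frac1p\sum_{i\in J}\mathbb E\max_s\|\check f_{s,i}(\zeta)-\check f_{s,i}(\zeta^p)\|^2,\qquad\mathcal I_n=\sum_J\mathcal I_J .$$
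This is a form of noise sensitivity (O'Donnell, 2014). The costs of holding data out are
$$\Lambda_n=\mathbb E\max_s\sum_iK_i\|\hat f^{[-i]}_{s,i}-\check f_{s,i}\|,$$
$$\Gamma_n=\mathbb E\max_s\sum_i\big(\|\hat f_{s,i}-\check f_{s,i}\|^2+\|\hat f^{[-i]}_{s,i}-\check f_{s,i}\|^2\big).$$
In particular, $\Lambda_n=0$ when the held-out predictions are themselves the references.

**Theorem 2 (Oracle inequality and optimality for any $S$).** *Let Assumptions 1 and 3 hold and let $\rho_n>0$. Put*
$$\tau_n=\Phi_n+\Lambda_n+\Gamma_n+\bar\nu_n,\qquad\Phi_n=\kappa S+(\kappa S\mathcal I_n)^{1/2}.$$

*(i) For a constant $C$ depending only on $K,H,\lambda$,*
$$\mathbb E\Big\{L_n(\hat w)-\inf_wL_n(w)\Big\}\le C\{(\rho_n\tau_n)^{1/2}+\tau_n\}.\tag{4}$$

*(ii) If $\|\check f_{s,i}-f_{0,i}\|\le B$ for all $s$ and $i$, then (4) also holds, with $C$ depending on $B$ as well, when $\Phi_n$ is replaced by*
$$\Phi_n'=\{\kappa n\log(2S)\}^{1/2}+\{\kappa n\,\mathcal I_n\log(2S)\}^{1/3}.$$

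*(iii) In either case, $\tau_n=o(\rho_n)$ implies $\mathbb EL_n(\hat w)\le\{1+o(1)\}\rho_n$. It also implies (2) if $\sup_w|L_n(w)/R_n(w)-1|=o_p(1)$. This last condition holds when $\mathbb E\max_s\|\hat f_s-f_s^*\|^2=o(\rho_n)$ for some nonrandom $f^*_{s,i}\in\mathcal F_i$.*

The proof is in Section A.3. The quantity $\mathbb EL_n(\hat w)$ is the actual risk of MACV, including the randomness of the weights. The index $\mathcal I_n$ can be bounded by changing one element at a time. Let $\zeta^{(j)}$ have only $\zeta_j$ resampled, and put $d_{s,ij}=\|\check f_{s,i}(\zeta)-\check f_{s,i}(\zeta^{(j)})\|$.

**Proposition 1.** *With $C$ depending only on $\max_in_i$,*
$$\max_s\sum_{i,j\in J}\mathbb Ed_{s,ij}^2\le\mathcal I_J\le\min\Big\{\sum_s\sum_{i,j\in J}\mathbb Ed_{s,ij}^2,\ \ C\log(2S)\sum_{i,j\in J}\mathbb E\max_sd_{s,ij}^2\Big\}.$$

Consider independent subjects, exact leave-out fits and $\bar\nu_n=0$. For fixed $S$, Assumption 2(i) alone gives $\mathcal I_n^{1/2}=O(n/a_n)$ and $\Gamma_n=O(n/a_n^2)$. Hence $\tau_n=O(1+n/a_n)$ without any stability assumption.

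At the other extreme, suppose that the predictions are bounded, that changing or deleting one subject moves them by $O(1/n)$, and that $\log(2S)\le n$. Then $\mathcal I_n=O\{\log(2S)\}$, and the threshold is $\min[S,\{n\log(2S)\}^{1/2}]$. Up to the argument of the logarithm, this is $n$ times the optimal rate for convex aggregation of *fixed* predictors (Tsybakov, 2003).

**Remark 2.** Theorem 2 allows $\hat f^{[-i]}_{s,i}$ to depend on $Y_i$, so it covers the SEAL approximation of YZL. The approximation error enters only through $\Lambda_n$ and $\Gamma_n$.

Dependence of infinite range can be handled by coupling. Suppose that some $\check Y_i$ with the law of $Y_i$, rather than $Y_i$ itself, is a function of $\zeta_i$, and let $\check\ell_i$ be the corresponding loss. The theorem then holds with $\sum_i\mathbb E\sup_{f\in\mathcal F_i}|\ell_i(f)-\check\ell_i(f)|$ added to $\tau_n$. Indeed, this bounds the cost of replacing $Y_i$ by $\check Y_i$ in the first sum of (A.8).

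### 4.2 Sharpness of the threshold

**Theorem 3.** *Each of the following examples satisfies Assumption 1 with absolute constants, Assumption 3, and $\bar\nu_n=0$.*

*(i) For all positive integers $\kappa,k,b$, there is an example with a smooth strongly convex loss in which $n=\kappa kb$, $S=2k$, $\mathcal I_n=2n(b-1)$, $\Lambda_n=\Gamma_n=0$ and $\rho_n=n\ge\Phi_n/4$, and yet*
$$L_n(\hat w)=R_n(\hat w)\ge1.2\,\rho_n\quad\text{surely}.$$

*(ii) Let $a_n\to\infty$ with $a_n=o(n)$. There is an example with squared loss, $S=2$ and independent subjects that satisfies Assumption 2 with $u_n=4$. In it, $\Lambda_n=\Gamma_n=0$ and $\rho_n=\xi_n\asymp n/a_n\asymp\mathcal I_n^{1/2}$, and $\liminf P\{R_n(\hat w)\ge4\rho_n\}\ge1/2$.*

*(iii) For the same $a_n$ and even $n$, there is an example with squared loss, $S=\kappa=2$, $\mathcal I_n=0$, $\Gamma_n=o(\rho_n)$ and $\rho_n\asymp\Lambda_n\asymp n/a_n$, in which $P\{R_n(\hat w)\ge4\rho_n\}\to1$.*

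The proof is in Section A.4. In (i), the choice $b=1$ shows that $\kappa S$ is needed, and $b\to\infty$ shows that $(\kappa S\mathcal I_n)^{1/2}$ is needed. Adding subjects that every model predicts exactly makes $n$ arbitrarily larger than $\rho_n$. Part (ii) shows that $n/a_n$ in (1) cannot be improved from convergence rates alone. Part (iii) shows that $\Lambda_n$ cannot be dropped for dependent data.

## 5 Estimating equations with possibly correct candidates

Take the loss of Example 1 with $\mathcal F_i=\mathbb R^{n_i}$, and let $Y_i^0$ have the law of $Y_i$. Model $s$ predicts $\hat f_{s,i}=\mu(X_{s,i}\hat\beta_s)$, where $\mu$ acts coordinatewise and $\hat\beta_s$ solves
$$\sum_kX_{s,k}^\top\{Y_k-\mu(X_{s,k}\beta)\}=0 .$$

**Assumption 4.**

(i) The functions $v$ and $\mu'$ are Lipschitz and take values in $[c_0,1/c_0]$, and $\mathbb E\|Y_i\|^4\le c_1$.

(ii) Each stacked design $X_s$ has full column rank at most $\bar q=o(n)$, and $\|X_{s,i}(X_s^\top X_s)^{-1}X_{s,i}^\top\|\le c_1\bar q/n$.

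(iii) Each $Y_i$ is a function of a nonempty subset $A_i$ of a family of independent variables. The neighborhoods $N_i=\{k:A_k\cap A_i\ne\emptyset\}$ have bounded size.

Binary and count responses are covered by truncating $v(t)=t(1-t)$ or $v(t)=t$ and using the canonical link. Truncation leaves the fits and weights unchanged whenever all fitted means stay in the range where it is inactive.

**Corollary 2.** *Let Assumption 4 hold and let $n$ be large.*

*(i) If the held-out fit for subject $i$ omits $N_i$, then (4) holds with $\tau_n\le CS(\bar q^{1/2}+\bar q^2/n)$. If it omits only $i$, the same is true after adding $C\bar q$.*

*(ii) Suppose the held-out fits omit $N_i$, all designs share $q_0$ columns, and $\operatorname{cov}(Y)\succeq c_0I$. If $S(\bar q^{1/2}+\bar q^2/n)=o(q_0)$, then $\mathbb EL_n(\hat w)\le\{1+o(1)\}\rho_n$, whether or not any candidate is correct.*

The proof is in Section A.5. For independent subjects $N_i=\{i\}$, so the method is ordinary leave-subject-out MACV. With fixed $S$ and $q_0\asymp\bar q$, part (ii) needs only $\bar q\to\infty$ and $\bar q=o(n)$. This includes cases with $\xi_n=0$, which (1) rules out. For divergent $S$, Corollary 1 of YZL, proved under a mixing condition, requires among other things that $\xi_n$ dominate $S^{1/4}(n\bar q)^{1/2}$.

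## 6 Discussions

For losses with smooth and quadratically growing risk, the accuracy of MACV is controlled by the number of candidates and their sensitivity to the data. A large approximation error is not needed.

Some limits should be noted. Theorem 3 concerns MACV in the worst case over losses and learners, and particular problems may admit smaller thresholds, as least squares can. We do not claim that $\Phi_n'$ is sharp in general. When variance is not negligible, we control the expected loss, and (2) needs the additional concentration condition in Theorem 2(iii). Finally, the validation loss may be nonsmooth, but we have bounded $\mathcal I_n$ only for smooth or uniformly stable fitting methods. A sharp bound for unsmoothed quantile regression is not given here.

## Appendix: Proofs

Except in Section A.5, translate $\mathcal F_i$ so that $f_{0,i}=0$. Taking expectations in Assumption 1(ii) gives
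$$|r_i(f)-r_i(g)|\le H\|f-g\|(\|f\|\vee\|g\|).\tag{A.1}$$
Put $b_i(f)=z_i(f)-\psi_i^\top f$ and $\bar\omega_i(t)=\min\{\omega_i(t)+Ht,\,2K_i\}$. Then $b_i(0)=0$, $\mathbb E\bar\omega_i(t)\le2Ht$, and
$$|b_i(f)-b_i(g)|\le\|f-g\|\,\bar\omega_i(\|f\|\vee\|g\|).\tag{A.2}$$

### A.1 Proofs of Theorem 1 and Corollary 1

Here $C$ may depend on $S$. Take $n$ so large that $\xi_n\ge\max(u_n,n/a_n^2)$. For $t\ge\xi_n$, let $V_t=\{f^*(w):R_n^*(w)\le t\}$. This set is compact and spans a space of dimension $d\le S$.

Choose $v^1,\dots,v^d\in V_t$ with the largest absolute determinant in that space. By Cramer's rule, every $v\in V_t$ is a combination of them with coefficients in $[-1,1]$. Hence $\|v_i\|\le\bar v_i:=\sum_k\|v_i^k\|$. Assumption 1(iii) gives $\sum_i\bar v_i^2\le S^2t/\lambda$.

Let $Z(v)=\sum_iz_i(v_i)$. For $v\in V_t$ we have $\mathbb EZ(v)^2\le u_nt$, and (A.2) gives $\mathbb E\sum_i|b_i(v_i)|\le2Ht/\lambda$. Therefore $\mathbb E|\psi^\top v|\le Ct$.

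Divide $[-1,1]^d$ into $N^d$ equal cubes, and choose one point of $V_t$ for each cube that contains the coefficients of such a point. If $v,v'$ correspond to the same cube, then by (A.2),
$$|Z(v)-Z(v')|\le\frac2N\Big\{\sum_k|\psi^\top v^k|+\sum_i\bar v_i\bar\omega_i(\bar v_i)\Big\}.$$
The right side has mean at most $Ct/N$. The maximum of $|Z|$ over the chosen points has mean at most $(N^Su_nt)^{1/2}$. Taking $N=\lceil(t/u_n)^{1/(S+2)}\rceil$ yields
$$\mathbb E\sup_{V_t}|Z|\le Ct\,(u_n/t)^{1/(S+2)}.$$

Let $\Delta_i=\max_s\|\hat f^{[-i]}_{s,i}-f^*_{s,i}\|$. For $f^*(w)\in V_t$, Assumption 1(ii) gives
$$\Big|\mathcal C_n(w)-R_n^*(w)-\sum_sw_sT_s-Z\{f^*(w)\}\Big|\le\sum_i\Delta_i\,\omega_i(\bar v_i+\Delta_i).$$
By Assumption 2(i)–(ii), the right side has mean at most $H\sum_i\mathbb E\{\Delta_i(\bar v_i+\Delta_i)\}\le C(tn/a_n^2)^{1/2}$. By (A.1), the same bound holds for the mean of the supremum of $|\bar L_n(w)-R_n^*(w)|$ over these $w$.

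Apply these bounds with $t=2^{j+1}\xi_n$ on the sets $\{2^j\xi_n\le R_n^*(w)<2^{j+1}\xi_n\}$, and sum over $j\ge0$. We obtain
$$\mathbb E\sup_w\frac{|\mathcal C_n(w)-R_n^*(w)-\sum_sw_sT_s|+|L_n(w)-R_n^*(w)|}{R_n^*(w)}\le C\Big\{\Big(\frac{u_n}{\xi_n}\Big)^{\frac1{S+2}}+\Big(\frac n{a_n^2\xi_n}\Big)^{\frac12}+\frac{\bar\nu_n}{\xi_n}\Big\}.$$
The right side tends to zero. In particular $R_n/R_n^*\to1$ uniformly, and the expansion follows. If $\max_s|T_s|=o_p(\xi_n)$, then $\sup_w|\mathcal C_n(w)/R_n(w)-1|=o_p(1)$, which gives (2). This proves Theorem 1.

For Corollary 1, condition (3) and Assumption 1 allow $u_n=c_1K^2/\lambda$ and give $\operatorname{cov}(\psi)\preceq c_1K^2I$. Let $P_s$ project onto the columns of the stacked matrix $\dot f_s$. Then $\mathbb E\|P_s\psi\|^2\le C\bar q$, so
$$\mathbb E|T_s|\le\mathbb E\big(\|P_s\psi\|\,\|\dot f_s\hat\delta_s\|\big)+\sum_i\mathbb E(K_i\|e_{s,i}\|)\le C\bar q .$$
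Theorem 1 now applies. ∎

### A.2 Proof of Proposition 1 and a maximal inequality

The probability that exactly $\zeta_j$ is resampled is $p(1-p)^{|J|-1}$. Letting $p\to0$ gives the lower bound in Proposition 1.

For $A\subset J$, let $\zeta^A$ have the elements in $A$ resampled, and let $\mathbb E_A$ integrate them out. The Efron–Stein inequality gives
$$\mathbb E\|\check f_{s,i}(\zeta)-\check f_{s,i}(\zeta^A)\|^2=2\,\mathbb E\|\check f_{s,i}-\mathbb E_A\check f_{s,i}\|^2\le\sum_{j\in A}\mathbb Ed_{s,ij}^2 .$$
Summing over $s$ and $i$ and averaging over the resampled set gives the first upper bound.

For the second, let $F=(\check f_{s,i})_s$ and $r=2+\log(Sn_i)$. The $l_r$ norm of such an array is equivalent to $\max_s\|\cdot\|$, with constants depending only on $n_i$. The vector $F-\mathbb E_AF$ is a sum of martingale differences $M_j$, $j\in A$, and each $M_j$ is a conditional expectation of $F(\zeta)-F(\zeta^{(j)})$. For $r\ge2$, martingale differences satisfy
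$$\mathbb E\Big\|\sum_jM_j\Big\|_r^2\le(r-1)\sum_j\mathbb E\|M_j\|_r^2$$
(Pinelis, 1994). Jensen's inequality, the triangle inequality and averaging over $A$ complete the proof. ∎

**Lemma 1.** *Let $g_i$ be independent random functions on convex sets containing $0$. Suppose $g_i(0)=0$, $\mathbb Eg_i(f)=0$, and $g_i$ has Lipschitz constant $M_i$ with $\mathbb EM_i^2\le M^2$. For nonrandom points $v_{s,i}$ of these sets, let $G(w)=\sum_ig_i\{v_i(w)\}$. Then, for $\theta>0$,*
$$\mathbb E\sup_w\{|G(w)|-\theta\|v(w)\|^2\}_+\le\pi M^2S/\theta,\tag{A.3}$$
$$\mathbb E\sup_w|G(w)|\le8M\Big\{\log(2S)\sum_i\max_s\|v_{s,i}\|^2\Big\}^{1/2}.\tag{A.4}$$

*Proof.* Let $V=\{0\}\cup\{v(w):w\in\mathcal W\}$, and let $(g_i',M_i')$ be independent copies of $(g_i,M_i)$. For $\theta\ge0$, symmetrization and Jensen's inequality give
$$\mathbb E\sup_{v\in V}\Big\{\pm\sum_ig_i(v_i)-\theta\|v\|^2\Big\}\le\mathbb E\sup_{v\in V}\Big\{\sqrt{\pi/2}\sum_i\gamma_i(g_i-g_i')(v_i)-\theta\|v\|^2\Big\},$$
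where the $\gamma_i$ are independent standard normal variables.

We use the Sudakov–Fernique inequality: of two bounded Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum (Adler and Taylor, 2007, Theorem 2.2.3). Applied given $(g_i,M_i,g_i',M_i')$, it bounds the right side by $\mathbb E\sup_V(\Xi^\top v-\theta\|v\|^2)$. Here $\Xi_i$ is $\sqrt{\pi/2}\,(M_i+M_i')$ times an independent standard normal vector, so $\mathbb E\,\Xi\Xi^\top\preceq2\pi M^2I$.

If $\theta>0$, the supremum is at most $\|P\Xi\|^2/(4\theta)$, where $P$ projects onto the span of $V$ and has rank at most $S$. If $\theta=0$, it is the maximum of at most $2S$ conditionally centered Gaussian variables. Its mean is then at most $2\sqrt\pi M\{\log(2S)\sum_i\max_s\|v_{s,i}\|^2\}^{1/2}$. Since $0\in V$, the suprema are nonnegative, and adding the bounds for the two signs proves both claims. ∎

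### A.3 Proof of Theorem 2

Fix $\theta\in(0,1]$. In Steps 1–4 we fix a group $J$, and sums and stacked norms run over $J$.

**Step 1: auxiliary folds.** Assign the members of $J$ independently and uniformly to $m$ folds, independently of $\zeta$. These folds are used only in the proof. Let $I(i)$ be the fold containing $i$, and put
$$\tilde f_{s,i}=\mathbb E_{I(i)}\check f_{s,i}\in\mathcal F_i,\qquad e_{s,i}=\check f_{s,i}-\tilde f_{s,i},\qquad\bar e_i=\max_s\|e_{s,i}\|.$$
Each $j\ne i$ belongs to $I(i)$ independently with probability $1/m$, and $\check f_{s,i}$ does not involve $\zeta_i$. Thus $\bar e_i$ is independent of $Y_i$, and Jensen's inequality gives
$$\sum_i\mathbb E\bar e_i^2\le\mathcal I_J/m.\tag{A.5}$$

**Step 2: the nonlinear part.** Let $\Omega_i(t)=\int_0^t\bar\omega_i$. This function is $2K_i$-Lipschitz, with $\mathbb E\Omega_i(t)\le Ht^2$ and $t\bar\omega_i(t)\le\Omega_i(2t)$. For $a,e\ge0$, separating the cases $e\le\theta a$ and $e>\theta a$ shows that
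$$e\,\bar\omega_i(a+e)\le\theta a\,\bar\omega_i(2a)+e\,\bar\omega_i(2e/\theta)\le\tfrac\theta2\{\Omega_i(4a)+\Omega_i(4e/\theta)\}.$$

Put $h_i(f)=\Omega_i(4\|f\|)-\mathbb E\Omega_i(4\|f\|)$ and $U_s=\sum_i\psi_i^\top e_{s,i}$. Apply (A.2) and the last display with $a=\|\tilde f_i(w)\|$ and $e=\bar e_i$. For every $w$,
$$\begin{aligned}\Big|\sum_iz_i\{\check f_i(w)\}\Big|\le{}&\Big|\sum_iz_i\{\tilde f_i(w)\}\Big|+\Big|\sum_ih_i\{\tilde f_i(w)\}\Big|+8H\theta\|\tilde f(w)\|^2\\&+\frac\theta2\sum_i\Omega_i(4\bar e_i/\theta)+\max_s|U_s|.\end{aligned}\tag{A.6}$$
By independence and (A.5), the fourth term has mean at most $8H\mathcal I_J/(m\theta)$.

Given the folds and the elements of $\zeta$ outside one fold, the $\tilde f_{s,i}$ in that fold are nonrandom and the responses in it are independent. So (A.3) applies within each fold, both to $z_i$ and to $h_i$, whose Lipschitz constant is at most $8(K_i+K)$. The first two terms of (A.6) are therefore at most $2\theta\|\tilde f(w)\|^2$ plus a variable, free of $w$, with mean at most $CmS/\theta$.

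Finally, $\|\tilde f(w)\|^2\le2\|\check f(w)\|^2+2\sum_i\bar e_i^2$. Hence, with $C_1=4+16H$,
$$\mathbb E\sup_w\Big[\Big|\sum_iz_i\{\check f_i(w)\}\Big|-C_1\theta\|\check f(w)\|^2\Big]_+\le\frac C\theta\Big(mS+\frac{\mathcal I_J}m\Big)+\mathbb E\max_s|U_s|.\tag{A.7}$$

**Step 3: the linear part.** Condition on the folds. The operators $D_j=\mathrm{id}-\mathbb E_{\{j\}}$ are commuting orthogonal projections in $L^2$. The variable $V_i=\psi_i^\top e_{s,i}$ satisfies $D_iV_i=V_i$. Consequently,
$$\mathbb EU_s^2=\sum_{i,j}\mathbb E(D_jV_i\,D_iV_j)\le\sum_{i,j}\mathbb E(D_jV_i)^2 .$$
For $j\ne i$, we have $D_jV_i=\psi_i^\top D_je_{s,i}$, and the two factors are independent. Thus
$$\mathbb E(D_jV_i)^2\le K^2\,\mathbb E\|D_j\check f_{s,i}\|^2=K^2\,\mathbb Ed_{s,ij}^2/2 .$$
For $j=i$, the Efron–Stein inequality gives $\mathbb EV_i^2\le K^2\sum_j\mathbb Ed_{s,ij}^2/2$.

By Proposition 1, $\mathbb EU_s^2\le K^2\mathcal I_J$, so $\mathbb E\max_s|U_s|\le K(S\mathcal I_J)^{1/2}$. With $m=1\vee\lceil(\mathcal I_J/S)^{1/2}\rceil$, the right side of (A.7) is at most $C\{S+(S\mathcal I_J)^{1/2}\}/\theta$. By the Cauchy–Schwarz inequality, the sum over groups is at most $C\Phi_n/\theta$.

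**Step 4: bounded references.** Write $l=\log(2S)$, $x=(m|J|l)^{1/2}$ and $y=\mathcal I_J/m$. Using (A.4) instead of (A.3) in Step 2 replaces $mS$ by $x$ in (A.7). We claim that $\mathbb E\max_s|U_s|\le C(x+y)$.

If $ml>|J|$, the claim follows from $|U_s|\le2B\sum_iK_i$. Otherwise, split each fold at random into $m'=\lceil\{|J|/(ml)\}^{1/2}\rceil$ subfolds. Let $\tilde f'_{s,i}$ be the mean of $\check f_{s,i}$ over the elements in the subfold of $i$, and write
$$U_s=\sum_i\psi_i^\top(\check f_{s,i}-\tilde f'_{s,i})+\sum_i\psi_i^\top(\tilde f'_{s,i}-\tilde f_{s,i}).$$
By (A.5) with $mm'$ folds, the first sum has expected absolute maximum over $s$ at most $K(|J|y/m')^{1/2}$.

For the second sum, apply (A.4) conditionally within each subfold, with $g_i(f)=\psi_i^\top f$. Jensen's inequality gives $\mathbb E\max_s\|\tilde f'_{s,i}-\tilde f_{s,i}\|^2\le\mathbb E\bar e_i^2$. Summing over the $mm'$ subfolds therefore gives at most $8K(lmm'y)^{1/2}$. Both bounds are at most $C(xy)^{1/2}$, which proves the claim.

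Take $m=1\vee\lceil\{\mathcal I_J^2/(|J|l)\}^{1/3}\rceil$. Then $x+y\le(|J|l)^{1/2}+2(|J|l\,\mathcal I_J)^{1/3}$. By Hölder's inequality, the sum over groups of the left side of (A.7) is at most $C\Phi_n'/\theta$.

**Step 5: conclusion.** Summing now over all subjects,
$$\begin{aligned}\mathcal C_n(w)-\bar L_n(w)={}&\sum_iz_i\{\check f_i(w)\}+\sum_i\big[z_i\{\hat f_i^{[-i]}(w)\}-z_i\{\check f_i(w)\}\big]\\&+\sum_i\big[r_i\{\hat f^{[-i]}_i(w)\}-r_i\{\hat f_i(w)\}\big].\end{aligned}\tag{A.8}$$
Steps 1–4 control the first sum. The supremum over $w$ of the absolute value of the second has mean at most $\Lambda_n$. By (A.1) and convexity, the third is at most
$$\theta\|\hat f(w)\|^2+\frac C\theta\max_s\sum_i\|\hat f^{[-i]}_{s,i}-\hat f_{s,i}\|^2$$
in absolute value. Moreover,
$$\|\check f(w)\|^2\le2\|\hat f(w)\|^2+2\max_s\|\check f_s-\hat f_s\|^2,\qquad\lambda\|\hat f(w)\|^2\le\bar L_n(w).$$

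Given $\eta\in(0,1/2]$, choose $\theta$ to be a sufficiently small constant multiple of $\eta$. We obtain a variable $W\ge0$ with $\mathbb EW\le C\tau_n/\eta$ such that
$$|\mathcal C_n(w)-L_n(w)|\le\eta L_n(w)+W\quad\text{for all }w .$$
Since $\hat w$ minimizes $\mathcal C_n$, we have $(1-\eta)L_n(\hat w)\le(1+\eta)\inf_wL_n(w)+2W$. As $\mathbb E\inf_wL_n(w)\le\rho_n$, the left side of (4) is at most $4\eta\rho_n+C\tau_n/\eta$. The choice $\eta=\min\{1/2,(\tau_n/\rho_n)^{1/2}\}$ proves (i) and (ii).

The first claim in (iii) is immediate. By Markov's inequality, $L_n(\hat w)=\inf_wL_n(w)+o_p(\rho_n)$. This gives (2) when $L_n/R_n\to1$ uniformly in probability.

For the last claim, put $\Delta=\max_s\|\hat f_s-f_s^*\|^2$. By (A.1) and Assumption 1(iii),
$$|\bar L_n(w)-R_n^*(w)|\le C[\{R_n^*(w)\Delta\}^{1/2}+\Delta].$$
Suppose $\mathbb E\Delta+\bar\nu_n=o(\rho_n)$. Taking expectations shows that $R_n^*/R_n\to1$ uniformly. The same display then gives $\sup_w|L_n(w)/R_n(w)-1|=o_p(1)$. ∎

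### A.4 Proof of Theorem 3

**(i)** Take $kb$ independent uniform signs $\epsilon_i$, arranged in $k$ blocks of size $b$. The $\kappa$ groups are identical copies of this sample, with $Y_i=(\epsilon_i,\epsilon_i)^\top$ and $\zeta_i=\epsilon_i$. For $f=(x,y)\in\mathbb R\times[-1,1]$, let
$$\ell_i(f)=x^2+y^2-\epsilon_iy\sin x .$$
The Hessian has determinant at least $1$ and trace in $[3,5]$, so the loss is strongly convex. Assumption 1 holds with $K_i=\lambda=1$, $\psi_i=0$ and $\omega_i(t)=3t$.

Every model predicts as $y_i$ the product of the other signs in the block of $i$, an empty product being $1$. Model $(j,\pm)$ predicts $x_i=\pm k$ on block $j$ and $x_i=0$ elsewhere. The full-data, held-out and reference predictions coincide, so $\Lambda_n=\Gamma_n=0$. Also,
$$\mathcal I_n=2n\sup_p\{1-(1-p)^{b-1}\}/p=2n(b-1),$$
which gives $\Phi_n\le4n$.

Averaging yields a value $x_i=t_j$ on block $j$, and $t$ ranges over $\{\sum_j|t_j|\le k\}$. Let $\sigma_j$ be the product of all signs in block $j$. Then
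$$\mathcal C_n=\kappa b\sum_j(1+t_j^2-\sigma_j\sin t_j),\qquad L_n=R_n=\kappa b\sum_j(1+t_j^2).$$
Thus $\rho_n=n$. The criterion has the unique minimizer $t_j=\sigma_jt_*$, where $2t_*=\cos t_*$. Since $0.45<t_*<0.5$, this point is feasible, and its risk is $(1+t_*^2)n>1.2n$.

**(ii)** Let $Y_i=\epsilon_i$ be independent uniform signs, so that $\ell_i(f)=f^2-2\epsilon_if$. Put $\delta=1/a_n$, $a=\delta^{1/2}/2$ and $y_i=\prod_{j\ne i}\epsilon_j$. In all three roles, the two models predict $a$ and $2a+\delta y_i$. Their pseudo-true values are $a$ and $2a$.

If $w$ is the weight of the second model, then $R_n(w)=n(1+w)^2a^2+nw^2\delta^2$. Hence $\rho_n=\xi_n=n\delta/4$ and $R_n(1)\ge4\rho_n$. Also $u_n=4$ and $\mathcal I_n=2n(n-1)\delta^2$. Uniformly on $[0,1]$,
$$\frac{d\mathcal C_n(w)}{dw}=\frac{(1+w)n\delta}2-2\delta\sum_i\epsilon_iy_i-2a\sum_i\epsilon_i+O(n\delta^{3/2}).$$
The third term is $o_p(n\delta)$, because $n\delta\to\infty$. With probability $1/2$, we have $\sum_i\epsilon_iy_i=n$. On this event, apart from a set of vanishing probability, the derivative is negative throughout, so $\hat w=1$.

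**(iii)** Modify (ii) so that the subjects form independent pairs with equal signs, and let $y_i$ be the sign of the partner of $i$. Put partners in different groups, and use $a$ and $2a$ as references. Then $\mathcal I_n=0$, $\Lambda_n=2n\delta$ and $\Gamma_n=2n\delta^2$. The formulas for $R_n$ and the derivative are unchanged, and now $\sum_i\epsilon_iy_i=n$ surely. ∎

### A.5 Proof of Corollary 2

Let $\kappa=\max_i|N_i|$. Greedy coloring gives at most $\kappa$ groups, within each of which the sets $A_i$ are disjoint. Let $\zeta_j$ consist of the variables in $A_j$, and let $\zeta_0$ hold those not used by the group. With references fitted without $N_i$, Assumption 3 holds.

Fix $s$ and suppress it. Normalize the design so that $X^\top X=I$. Then $\|X_i\|^2\le h:=c_1\bar q/n$. For large $n$ we have $\kappa h\le1/2$, so every Jacobian below, and every average of Jacobians, has all eigenvalues at least $c_0/2$. In particular, the estimating equations have unique solutions.

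Let $\beta$ be the full-data solution and $\beta_i$ the solution without $N_i$. Put
$$g_i=\sum_{k\in N_i}\|Y_k-\mu(X_k\beta)\|,\qquad Y_*=n+\|Y\|^2 .$$
The mean value formula gives $\|\beta\|^2\le CY_*$, and hence $\sum_ig_i^2\le CY_*$, uniformly in $s$. It also gives $\|\beta_i-\beta\|\le Ch^{1/2}g_i$, and the same bound for the solution that omits only $i$.

The three predictions for subject $i$ therefore differ by at most $Chg_i$. Thus $\Gamma_n\le Cnh^2$, and $\Lambda_n\le Cnh$ by the Cauchy–Schwarz inequality. If the held-out fits omit $N_i$, then $\Lambda_n=0$.

Resampling $\zeta_j$ changes only the responses in $N_j$, say to $Y_k'$. Let $\beta_{ij}$ be the new solution without $N_i$. Put
$$d_j=\sum_{k\in N_j}\|Y_k'-Y_k\|,\qquad x_j=\sum_{k\in N_j}X_k^\top(Y_k'-Y_k).$$
Then $\|x_j\|\le h^{1/2}d_j$ and $\|\beta_{ij}-\beta_i\|\le Ch^{1/2}d_j$. For the at most $\kappa^2$ subjects $i$ with $N_i\cap N_j\ne\emptyset$, we use the resulting bound $d_{s,ij}\le Chd_j$.

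For the other subjects, $\beta_{ij}-\beta_i=G_{ij}^{-1}x_j$, where $G_{ij}$ is the Jacobian without $N_i$, averaged over the segment from $\beta_i$ to $\beta_{ij}$. Let $G=\sum_kX_k^\top\operatorname{diag}\{\mu'(X_k\beta)\}X_k$. Since $\mu'$ is Lipschitz, $\|G_{ij}-G\|\le Ch(1+g_i+d_j)$. Therefore
$$d_{s,ij}\le C\|X_iG^{-1}x_j\|+Ch^2(1+g_i+d_j)d_j .$$
Now $\sum_i\|X_iG^{-1}x_j\|^2=\|G^{-1}x_j\|^2\le Chd_j^2$, so
$$\sum_id_{s,ij}^2\le C\{hd_j^2+h^4(Y_*+nd_j^2)d_j^2\}.$$
The fourth-moment condition gives $\mathbb Ed_j^4\le C$ and $\mathbb EY_*^2\le Cn^2$. Summing over $j$ and using Proposition 1, we find
$$\mathcal I_n\le CS(nh+n^2h^4)\le CS(\bar q+\bar q^4/n^2).$$
Part (i) follows from Theorem 2.

For (ii), let $P_0$ project onto the shared columns. The estimating equations give $P_0\hat f_s=P_0Y$ for every $s$. Hence $P_0\{\hat f(w)-f_0\}=P_0(Y-\mathbb EY)$ for every $w$, and
$$\rho_n\ge\lambda\operatorname{tr}\{P_0\operatorname{cov}(Y)\}\ge\lambda c_0q_0 .$$
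Thus $\tau_n=o(\rho_n)$, and Theorem 2(iii) applies. ∎
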